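# The Price of Learning Before Optimizing

Claude

*Autonomous unpublished manuscript*

## Abstract

Cameron, Hartford, Lundy and Leyton-Brown showed that predicting means and then optimizing can be far worse than end-to-end learning, even with unlimited data. We ask how much of this gap remains when the first stage is designed as well as possible. For monotone submodular costs over $n$ correlated Boolean targets, the answer is $n^{1/3}$, up to a logarithmic factor. We give a single convex loss with $n^2+2n$ outputs, independent of the downstream task, whose Bayes optimal prediction yields a $10n^{1/3}$-approximate decision for every such task. Conversely, there are tasks on which end-to-end learning is optimal and every convex loss with $k$ outputs loses $\Omega(n^{1/3}/\log k)$, even if it is tailored to the task. Better regression targets cannot replace a better loss: the optimal gap for least squares on $k$ arbitrary targets is $\Theta(n/\log^2k)$ for $n^4\le k\le 2^{n^{1/4}}$. For fractionally subadditive costs, the optimal gap with polynomially many outputs is $\Theta(\sqrt n)$, and a small change to squared error attains it with $n$ outputs.

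## 1 Introduction

A planner must often act before learning which roads are blocked or which customers need service. The usual approach has two stages. A model is trained to predict the uncertain quantities under a standard loss, and an optimizer then acts on its predictions. The end-to-end alternative trains the model on the cost of the resulting decision.

Cameron et al. (2022) showed that the difference between these approaches persists when there is no estimation error. A first stage that predicts means discards correlations, and the decision may depend on them. Their explanation is that a two-stage method must commit in advance to the statistics it will model.

Their theorems concern one such commitment, the mean. In their examples with products of targets, regressing on the products removes the gap. This leaves open whether learning before optimizing is inherently costly, or whether one just has to learn something else.

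We answer this question for submodular and fractionally subadditive costs. The first stage may minimize any convex loss, and the second stage may be any rule for turning predictions into decisions. We make three contributions. (1) We show that changing the regression targets achieves almost nothing: polynomially many targets reduce a gap of order $n$ only to order $n/\log^2 n$. (2) We construct convex losses, independent of the task, that reduce the gap to $O(\sqrt n)$ for fractionally subadditive costs and to $O(n^{1/3})$ for submodular costs. The latter is our main result. (3) We show that both exponents are optimal, on problems where end-to-end learning loses nothing.

Section 2 reviews related work, and Section 3 states the results. Section 4 works through an example. Section 5 identifies problems to which the results apply, and Section 6 concludes. Proofs are in the appendix.

## 2 Related Work

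End-to-end training was developed by Donti et al. (2017), Wilder et al. (2019) and Elmachtoub and Grigas (2022), among others. Cameron et al. (2022) proved it optimal on several problems by showing that a suitable prediction steers the solver to the optimal decision. Homem-de-Mello et al. (2024) and Schutte et al. (2025) studied when such predictions exist. We use the same steering argument.

Agrawal et al. (2012) introduced the price of correlation and bounded it by $e/(e-1)$ for submodular costs. Their benchmark is the worst distribution with given marginals. Ours, as in Cameron et al., is the true distribution. Against that benchmark, means lose $\Theta(n)$ even for submodular costs.

The number of outputs that a convex loss needs for exact optimality is its task's convex calibration dimension (Ramaswamy and Agarwal 2016; Finocchiaro et al. 2021). Zhang (2026) gives exponential bounds and additive approximations for the Jaccard loss. Our lower bound starts from the subgradient argument of this literature. We know of no earlier work that determines the best approximation ratio of convex losses for either of our cost classes.

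Linial and Nisan (1990) studied how well low-order moments determine the probability of a union. Gao and Gao (2026) obtained the tradeoff $n/\log^2k$ for estimating one union from $k$ adaptive intersection queries. Theorem 3.1 concerns arbitrary fixed targets and all fractionally subadditive costs at once. Its proof relies on the pattern matrix method of Sherstov (2011) and the disjointness protocol of Aaronson and Ambainis (2005).

Goemans et al. (2009), Badanidiyuru et al. (2012) and Balcan and Harvey (2018) studied how to summarize a cost function. We summarize the distribution, and we use their kinds of hard functions in our lower bounds. Our upper bounds draw on lexicographically optimal bases (Fujishige 1980), proportional fairness (Eisenberg and Gale 1959), sampling in matroids (Karger 1998), and second-moment bounds on hitting probabilities (Benjamini et al. 1995).

## 3 Characterizing the Gap of the Best Two-Stage Method

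We work in the error-free setting of Cameron et al., where the model returns the Bayes optimal prediction at each context. We therefore fix a context and omit it.

A *scenario* $S\subseteq[n]$ records which Boolean targets equal one. It is drawn from a distribution $D$ in which every item has positive probability, and which is otherwise arbitrary. A *problem* consists of a finite set of decisions $z$, each with a nonnegative monotone cost $f_z(S)$. We write $\mathcal L_D(z)=\mathbb E_D f_z(S)$.

A problem is submodular, supermodular, subadditive or XOS if every $f_z-f_z(\emptyset)$ is. A function is XOS, or fractionally subadditive, if it is a maximum of nonnegative additive functions. Submodular problems are XOS, and XOS problems are subadditive.

**Definition 1 (Two-stage method).** A method with $k$ outputs consists of a loss $\ell(u,S)$ and a decision rule $\psi(u)$. The loss is finite and convex in $u$ on an open convex subset of $\mathbb R^k$, and $\mathbb E_D\ell(\cdot,S)$ has a minimizer for every $D$. The *gap* of the method is
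$$\sup_D\ \sup_{u\in\arg\min\mathbb E_D\ell(\cdot,S)}\ \frac{\mathcal L_D(\psi(u))}{\min_z\mathcal L_D(z)},$$
where $0/0=1$. The method has *fixed targets* if $\ell(u,S)=\|u-\phi(S)\|^2$ for some map $\phi$.

An end-to-end model predicts a scenario $\hat S$, passes it to the solver $\arg\min_zf_z(\hat S)$, and chooses $\hat S$ to minimize the true expected cost. We call a problem *steerable* if every decision is the solver's unique output for some $\hat S$. On a steerable problem, end-to-end learning attains $\min_z\mathcal L_D(z)$ for every $D$. All our lower bounds use steerable problems, so they bound the ratio of two-stage cost to end-to-end cost.

We begin with fixed targets. Their Bayes optimal prediction is $\mathbb E_D\phi(S)$. This covers means, higher moments, and the sufficient statistics of any exponential family.

**Theorem 3.1.** *Let $n$ be large and $n^4\le k\le2^{n^{1/4}}$.*

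1. *There is a steerable submodular problem on which every method with $k$ fixed targets has gap $\Omega(n/\log^2k)$.*
2. *There is one choice of at most $k$ targets that gives gap $O(n/\log^2k)$ on every XOS problem.*

The hard problem is to choose a route that avoids blocked edges in a series-parallel network. On it, reaching a gap of $O(\sqrt n)$ takes $2^{\Omega(n^{1/4})}$ targets.

A different loss reaches that gap with $n$ outputs. For a positive integer $s$, define the *trimmed squared loss*
$$\ell_s(u,S)=\max\big\{\|u-\mathbf 1_G\|^2:\ G\subseteq S,\ |G|=\min(s,|S|)\big\}.$$
It is squared error after discarding all but the $s$ items of $S$ with the smallest predictions. For $s=n$ it is ordinary squared error. Given $u$, put $H_i=\{j:u_j\ge u_i\}$ and $\bar f_z=f_z-f_z(\emptyset)$. The second stage minimizes
$$U(z)=f_z(\emptyset)+\sum_{i=1}^nu_i\Big(\bar f_z(\{i\})+\frac{\bar f_z(H_i)}s\Big),\tag{1}$$
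which is a problem with $2n$ weighted scenarios.

**Theorem 3.2.** *With $s=\lceil\sqrt n\rceil$, this method has gap at most $2\sqrt n+1$ on every XOS problem. With $s=\lceil\sqrt{n(1+\ln n)}\rceil$, it has gap $O(\sqrt{n\log n})$ on every subadditive problem.*

The method escapes Theorem 3.1 because its target $G$ depends on the prediction. The statistic being estimated adapts to the distribution, although the loss remains convex and never consults the task.

For submodular costs this idea goes further. Set
$$\alpha=n^{1/3},\qquad\beta=\alpha^{-1/2},\qquad\varepsilon=1/(6n).$$
A prediction is $u=(v_i,w_i)_{i\in[n]}$, where $w_i=(w_{i0},w_{i1},\dots,w_{in})\in\mathbb R^{n+1}$ and $v_i>\|w_i\|$. A *labelling* of $S$ is a pair $(\rho,t)$, where $\rho\in\mathbb R^n_{\ge0}$ is supported in $S$, $\|\rho\|\le1$, and $t\in\{1,2\}^n$. Put
$$c_i(\rho,t)=\varepsilon\big(\beta(3-t_i),\ t_1\rho_1,\dots,t_n\rho_n\big),\qquad J_u(\rho,t)=\sum_i\rho_i\big(v_i-\langle w_i,c_i(\rho,t)\rangle\big),$$
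and define
$$\ell^\star(u,S)=\max_{(\rho,t)\text{ labelling }S}J_u(\rho,t)-\frac12\sum_i\ln\big(v_i^2-\|w_i\|^2\big).$$

**Theorem 3.3 (Main theorem).** *The loss $\ell^\star$ is convex, has $n^2+2n$ outputs, and has a Bayes optimal prediction for every $D$. If $D$ and $D'$ share a Bayes optimal prediction, then every nonnegative monotone submodular $f$ satisfies*
$$\mathbb E_{D'}f(S)\le10\,n^{1/3}\,\mathbb E_Df(S).\tag{2}$$
*Consequently, minimizing the worst expected cost over the distributions consistent with the prediction has gap at most $10n^{1/3}$ on every submodular problem.*

The loss learns three things together. The numbers $v_i$ put rare and common items on a common scale. The numbers $w_{ij}$ record rescaled co-occurrences. The numbers $w_{i0}$ record how often item $i$ is *isolated*, meaning that it appears with few of its usual companions.

The proof treats the two kinds of items separately. The items of a scenario that are not isolated can be covered cheaply by the learned co-occurrence vectors. Isolated items tend to be hit separately by fresh samples, so conditioning on a few samples makes their marginal costs small.

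No convex loss improves either exponent, even when it is designed for one problem.

**Theorem 3.4.** *Let $n$ be large and $k\ge n$. In each case below there is a steerable problem on which every method with $k$ outputs has the stated gap.*

1. *Submodular, $k\le2^{n^{1/4}}$: gap $\Omega(n^{1/3}/\log k)$.*
2. *XOS, $k\le2^{n^{1/4}}$: gap $\Omega(\sqrt n\,\log n/\log k)$.*
3. *Supermodular, $k\le2^{n/8}$: gap at least $2^{n/8-1}$.*

*In the first two cases the problem has only $k^{O(1)}$ decisions.*

The proof finds two distributions that share a Bayes optimal prediction but have no good decision in common.

**Corollary 3.5.** *Fix $C\ge4$ and allow $n^C$ outputs. The worst-case ratio of the best two-stage method to end-to-end learning is as follows.*

| Costs | Best fixed targets | Best convex loss |
|---|---|---|
| Submodular | $\Theta(n/\log^2n)$ | between $\Omega(n^{1/3}/\log n)$ and $10n^{1/3}$ |
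| XOS | $\Theta(n/\log^2n)$ | $\Theta(\sqrt n)$ |
| Supermodular | at least $2^{\Omega(n)}$ | at least $2^{\Omega(n)}$ |

## 4 A Worked Example

A carrier must agree to serve one of two regions, each with $n/2$ customers. It pays one unit whenever any customer in its region orders. With probability $1/n$, all of region 1 orders. With probability $1/2$, one uniformly random customer in region 2 orders. Otherwise nobody orders.

The two decisions cost $1/n$ and $1/2$, yet every customer has mean $1/n$. Exchanging the regions leaves the means unchanged, so every rule based on means has gap at least $n/2$. This is tight up to a factor of two, since minimizing $f_z(\emptyset)+\sum_i\Pr[i\in S]\bar f_z(\{i\})$ has gap at most $n$ on every subadditive problem.

Now use the trimmed loss with $s<n/2$. By symmetry, its prediction is $2s/n^2$ in region 1 and $1/n$ in region 2. The proxy (1) equals $(s+1)/n\le1/2$ for region 1 and exceeds $1/2$ for region 2, so it selects the optimal decision. Trimming discounts customers who order together because they share the fixed charge.

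## 5 Problems to Which the Results Apply

Fixed charges triggered by groups of items are submodular. So are the largest delay among the disrupted edges of a route and the weighted rank of a set of requests in a matroid. Theorem 3.3 applies to sums of these, with arbitrary first-stage costs and constraints.

The value of a fractional covering problem, as a function of the set of items to be covered, is XOS by linear programming duality. Integer set cover and uncapacitated facility location have subadditive recourse costs. Theorem 3.2 therefore covers general two-stage stochastic set cover. In each case, one trained model serves all downstream problems of the class.

## 6 Conclusions

With polynomially many outputs, the unavoidable cost of learning under a convex loss before optimizing is $n^{1/3}$ for submodular costs, up to a logarithmic factor, and $\Theta(\sqrt n)$ for XOS costs. The rest of the linear gap of mean prediction can be removed by changing the loss.

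These results concern Bayes optimal predictions. The lower bounds do not apply to a second stage that can sample from the true conditional distribution. The trimmed loss can be evaluated by sorting, but we make no claim of computational efficiency for $\ell^\star$ or its decision rule.

## Appendix

In the upper bounds we assume $f(\emptyset)=0$, since adding a nonnegative constant to a cost and to its proxy preserves every ratio bound. We write $a(S)=\sum_{i\in S}a_i$ and $\mathrm{OR}_A(S)=\mathbf 1[S\cap A\ne\emptyset]$.

### Proof of Theorem 3.1, part 1

**The problem.** Let $m=\lfloor n/8\rfloor$. There are two corridors, each with $m$ stages in series. Stage $i$ has four parallel edges $(i,b,w)$, with $b\in\{1,2\}$ and $w\in\{0,1\}$. The edges are items, and any remaining items are unused.

A decision is a corridor together with a route through it. It costs $\mathrm{OR}_T(S)$, where $T$ is its edge set. This cost is submodular. The problem is steerable, because $T$ is the only route of cost zero in the scenario $[n]\setminus T$.

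For $x\in\{0,1\}^{m\times2}$, let $S_x^c$ consist of the edges $(i,b,w)$ of corridor $c$ with $x_{ib}\ne w$. A route is indexed by $(b,w)\in\{1,2\}^m\times\{0,1\}^m$. It meets $S_x^c$ exactly when it lies in corridor $c$ and $x|_b\oplus w\ne0$, where $x|_b=(x_{ib_i})_i$.

Given targets $\phi$, let $V$ be spanned by the constants and the functions $x\mapsto\phi_j(S_x^c)$. Its dimension $\kappa$ is at most $2k+1$. Put
$$d=\lceil\log_2(\kappa m^2)\rceil=O(\log k),\qquad\gamma=4d^2/m.$$
For large $n$ we have $\gamma\le1/4$. Let $F:\{0,1\}^m\to\{\pm1\}$ equal $1$ only at the origin, and put $F_{b,w}(x)=F(x|_b\oplus w)$.

**A dual polynomial.** Suppose a polynomial of degree at most $d$ approximates $F$ within $1-\gamma'$, where $\gamma'>0$. Symmetrizing gives a univariate $p$ with $p(0)\ge\gamma'$, $p(1)\le-\gamma'$ and $|p|\le2$ on $\{0,\dots,m\}$. Let $M=\max_{[0,m]}|p'|$. Markov's inequality gives $M\le(2d^2/m)(2+M/2)$, so $2\gamma'\le M\le8d^2/m$.

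Thus $F$ has uniform distance at least $1-\gamma$ from these polynomials. By duality, there is a function $\xi$ orthogonal to them with $\sum_a|\xi(a)|=1$ and $\sum_a\xi(a)F(a)\ge1-\gamma$.

**Some route is far from $V$.** This step is the pattern matrix argument. Inner products are with respect to uniform $x$. Put $\Xi_{b,w}(x)=2^m\xi(x|_b\oplus w)$. Then $\mathbb E_x|\Xi_{b,w}|=1$ and $\langle\Xi_{b,w},F_{b,w}\rangle\ge1-\gamma$. For any function $e$,
$$\langle\Xi_{b,w},e\rangle=\sum_{I\subseteq[m],\,|I|>d}\tilde\xi(I)\,(-1)^{w(I)}\,\hat e\big(\{(i,b_i):i\in I\}\big),$$
where $\tilde\xi(I)=\sum_a\xi(a)(-1)^{a(I)}\in[-1,1]$. A given Fourier coefficient of order $|I|$ appears for at most a $2^{-|I|}$ fraction of the vectors $b$. Parseval's identity therefore gives
$$\mathbb E_{b,w}\langle\Xi_{b,w},e\rangle^2\le2^{-d}\|e\|_2^2.$$

Suppose every $F_{b,w}$ were within uniform distance $1-2\gamma$ of some $P_{b,w}\in V$. Then $\|P_{b,w}\|_2\le2$ and $\langle\Xi_{b,w},P_{b,w}\rangle\ge\gamma$. Apply the last display to an orthonormal basis of $V$ and use Cauchy–Schwarz. This gives $\gamma\le2\sqrt{\kappa2^{-d}}\le2/m$, contradicting $\gamma\ge4/m$.

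**Two indistinguishable distributions.** Hence some route $T=(b,w)$ has distance greater than $1-2\gamma$ from $V$. By duality, a signed measure of $\ell_1$ norm one annihilates $V$ and gives $F_{b,w}$ an integral greater than $1-2\gamma$. Since $V$ contains the constants, this measure is $(P_0-P_1)/2$ for probability distributions $P_0,P_1$. They agree on $V$, and
$$P_0(T\text{ is hit})\le2\gamma,\qquad P_1(T\text{ is hit})\ge1-2\gamma.$$

Let $D$ be the following mixture:

- with probability $1/4$, the scenario $S_x^1$ with $x\sim P_0$;
- with probability $1/4$, the scenario $S_x^2$ with $x\sim P_1$;
- with probability $1/2-\gamma$, all items outside the two copies of $T$;
- with probability $\gamma$, all items.

Let $D'$ be the same mixture with $P_0$ and $P_1$ exchanged. Then $\mathbb E_D\phi=\mathbb E_{D'}\phi$. Under $D$, route $T$ in corridor 1 costs at most $2\gamma$, and every other decision costs at least $1/8$. Under $D'$, the same holds for corridor 2. The method makes the same decision in both cases, so its gap is at least $1/(16\gamma)=\Omega(n/\log^2k)$. ∎

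### Proof of Theorem 3.1, part 2

We use two published facts. Set disjointness on $r$ items has a bounded-error quantum protocol with $O(\sqrt r)$ qubits and no prior entanglement (Aaronson and Ambainis 2005). The matrix of acceptance probabilities of such a protocol with $c$ qubits has rank $2^{O(c)}$ (see Buhrman and de Wolf 2001).

The error can be made one-sided. Search for a common item by halving, repeat the $j$th test $O(j)$ times, and verify the item found. This uses $O(\sqrt r)$ qubits, never accepts disjoint sets, and accepts intersecting sets with probability at least $1/2$. Doubling the acceptance probabilities gives the following statement.

> $(*)$ For any set $Q$ of $r$ items, there is a function space of dimension $2^{O(\sqrt r)}$ that contains, for each $A\subseteq Q$, a function $q_A$ with $\mathrm{OR}_A\le q_A\le2\,\mathrm{OR}_A$.

**The targets.** Let $\theta=\lfloor c_0\log k\rfloor$ for a small constant $c_0>0$, and let $N=\lceil n/\theta^2\rceil+\lceil2\sqrt n\rceil$. Choose a prime $p\in[n,2n]$. Consider the hash functions $i\mapsto((ai+b)\bmod p)\bmod N$ with $a\ne0$. There are fewer than $4n^2$ of them, their buckets have size $O(\theta^2)$, and two distinct items collide with probability at most $1/N$.

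The targets are the $n$ item indicators and a basis of the space $(*)$ for every nonempty bucket of every hash function. There are at most $n+4n^32^{O(\theta)}\le k$ targets.

**Approximating a cost.** Let $f$ be XOS, and discard items with $f(\{i\})=0$. Let $\mathcal P=\{a\ge0:a(S)\le f(S)\text{ for all }S\}$, and let $a^*$ maximize $\sum_i\ln a_i$ over $\mathcal P$. First-order optimality gives $\sum_ia_i/a_i^*\le n$ for all $a\in\mathcal P$. Define
$$M(S)=\mathbb E_{\text{hash}}\sum_{\text{buckets }Q}\ \max_{i\in S\cap Q}f(\{i\})\ \le\ Nf(S),$$
where an empty maximum is zero.

Given $S$, choose $a\in\mathcal P$ with $a(S)=f(S)$. The set $I=\{i\in S:a_i>\sqrt n\,a_i^*\}$ has at most $\sqrt n\le N/2$ items. Each of them avoids the buckets of all the others with probability at least $1/2$. Hence
$$f(S)\le\sqrt n\,a^*(S)+\sum_{i\in I}f(\{i\})\le\sqrt n\,a^*(S)+2M(S).$$

The function $M$ is a nonnegative combination of functions $\mathrm{OR}_A$ with $A$ inside a bucket. Replacing each by $q_A$ produces a function $q$ in the span of the targets with $f\le q\le(\sqrt n+4N)f$. Do this for every $f_z$ and minimize $\mathbb E_Dq_z$, which the prediction determines. The gap is at most $\sqrt n+4N=O(n/\log^2k)$. ∎

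### Proof of Theorem 3.2

The loss is strongly convex, so it has a unique Bayes optimal prediction $u$. The subdifferential of a maximum is the convex hull of the gradients at the maximizers. Optimality therefore gives a random pair $(S,G)$ such that $S\sim D$, the set $G$ attains the maximum in $\ell_s(u,S)$, and $u=\mathbb E\mathbf 1_G$. Such a $G$ consists of items of $S$ with the smallest values of $u$.

Let $f$ be monotone and subadditive, and let $U$ be its proxy (1). Either $G=S$, or $|G|=s$ and $S\setminus G\subseteq H_i$ for every $i\in G$. In both cases,
$$f(S)\le\sum_{i\in G}\big(f(\{i\})+f(H_i)/s\big).$$
Taking expectations gives $\mathbb Ef(S)\le U$.

In the other direction,
$$\sum_iu_if(\{i\})=\mathbb E\sum_{i\in G}f(\{i\})\le s\,\mathbb Ef(S).$$
If $f$ is XOS, choose a nonnegative additive $a\le f$ with $a(H_i)=f(H_i)$. Then
$$u_if(H_i)\le\sum_ja_ju_j=\mathbb E\,a(G)\le\mathbb Ef(S).$$
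Thus $U\le(s+n/s)\,\mathbb Ef(S)$, and minimizing $U$ has gap at most $s+n/s$.

For subadditive $f$ and $u_i>0$, the law of $G$ scaled by $1/u_i$ is a fractional cover of $H_i$. Its cost is at most $\mathbb Ef(S)/u_i$. Weighted set cover has integrality gap at most $1+\ln n$ (Chvátal 1979), so $u_if(H_i)\le(1+\ln n)\,\mathbb Ef(S)$. The gap is then at most $s+n(1+\ln n)/s$. The stated choices of $s$ finish the proof. ∎

### Proof of Theorem 3.3

We first prove a lemma about submodular functions.

**Lemma A.1.** *Let $f$ be monotone and submodular with $f(\emptyset)=0$, and let $b=\mathbb E_Df(S)$. There are weights $W_j\ge0$ such that the following hold for every $A\subseteq[n]$.*

*(a) For every $\tau>0$, we have $f(A)\le\tau b+W(A)/\tau$.*

*(b) Let $(S,\sigma)$ be random with $S\sim D$, where $\sigma\ge0$ is supported in $A\cap S$ and $\sum_j\sigma_j\le1$. Then $\sum_jW_j\,\mathbb E\sigma_j\le f(A)$.*

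*Proof.* Write $f(A\mid T)=f(A\cup T)-f(T)$. This is nonnegative and nonincreasing in $T$. Let $T_r$ be the union of $r$ independent samples $S_1,\dots,S_r$ from $D$. Put
$$d_j(r)=\mathbb Ef(\{j\}\mid T_r),\qquad W_j=\sum_{r\ge0}d_j(r).$$
The sum is finite because $d_j(r)\le f(\{j\})\Pr[j\notin S]^r$. Since $d_j$ is nonincreasing, $d_j(r)\le W_j/(r+1)$.

For (a), take expectations in $f(A)\le f(T_r)+\sum_{j\in A}f(\{j\}\mid T_r)$. This gives $f(A)\le rb+W(A)/(r+1)$. Now choose $r=\lfloor\tau\rfloor$.

For (b), every $j\in A\cap S_{r+1}$ satisfies
$$f(A\mid T_{r+1})\le f(A\mid T_r\cup\{j\})=f(A\mid T_r)-f(\{j\}\mid T_r).$$
Draw $\sigma$ jointly with $S_{r+1}$, independently of $T_r$. The decrease of $f(A\mid T_r)$ is nonnegative and $\sum_j\sigma_j\le1$, so
$$\mathbb E\big[f(A\mid T_r)-f(A\mid T_{r+1})\big]\ge\sum_jd_j(r)\,\mathbb E\sigma_j.$$
Summing over $r$ proves (b). ∎

**Step 1: Convexity and existence.** The first term of $\ell^\star$ is a maximum of linear functions of $u$. The second is convex because $\sqrt{v_i^2-\|w_i\|^2}$ is concave on the domain.

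Every labelling has $c_i\ge0$ and $\|c_i\|\le3\varepsilon\le1/2$. Taking $\rho=0$ shows $\max J_u\ge0$. Taking $\rho$ to be the $i$th unit vector shows $\max J_u\ge v_i/2$ for $i\in S$. The expected loss is therefore at least
$$\tfrac12\max_i\big(\Pr[i\in S]\,v_i\big)-\sum_i\ln v_i.$$
So $v$ is bounded on each sublevel set. The logarithmic term then keeps each $\Delta_i:=v_i^2-\|w_i\|^2$ bounded away from zero there. Sublevel sets are thus compact, and a minimizer exists.

**Step 2: What the prediction records.** Let $u$ be Bayes optimal for $D$. The labellings of $S$ form a compact set, so the subdifferential of $\max J_u$ is the convex hull of the gradients at maximizers. Hence there is a finitely supported random triple $(S,\rho,t)$, with $S\sim D$ and $(\rho,t)$ a maximizing labelling of $S$, such that
$$m_i:=\mathbb E\rho_i=v_i/\Delta_i,\qquad w_i=\Delta_i\,\mathbb E[\rho_ic_i].\tag{3}$$
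It follows that $w_i\ge0$ and $\|w_i\|\le3\varepsilon v_i$. Consequently
$$1\le v_im_i\le2.\tag{4}$$

Call $R=\{j\in S:t_j=2\}$ the set of isolated items, and define
$$y_j=\mathbb E\big[\rho_j\mathbf 1[j\in R]\big],\qquad K_{ij}=\mathbb E[\rho_i\rho_j],\qquad B_{ij}=\frac{w_{ij}}{\varepsilon v_j}\qquad(i,j\in[n]).$$
Reading (3) coordinate by coordinate gives
$$w_{j0}=\varepsilon\beta v_j\Big(2-\frac{y_j}{m_j}\Big)\in[\varepsilon\beta v_j,\,2\varepsilon\beta v_j],\qquad\frac{\Delta_iK_{ij}}{v_j}\le B_{ij}\le\frac{2\Delta_iK_{ij}}{v_j}.\tag{5}$$
In particular, **$m$, $y$ and $B$ are determined by $u$.**

**Step 3: The weights $\rho$.** We claim that in every realization with $S\ne\emptyset$ there is $\lambda>0$ such that
$$\|\rho\|=1,\qquad v_j/2\le\lambda\rho_j\le v_j\quad(j\in S).\tag{6}$$

For $j\in S$, let
$$g_j=\frac{\partial J_u}{\partial\rho_j}=v_j-\langle w_j,c_j\rangle-\varepsilon t_j\sum_iw_{ij}\rho_i.$$
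We always have $g_j\le v_j$. Moreover, since $9\varepsilon^2+8\varepsilon^2n<1/2$,
$$w_{ij}\le4\varepsilon v_j\text{ for all }i\in S\quad\Longrightarrow\quad g_j\ge v_j/2.\tag{7}$$
The hypothesis of (7) holds when $j$ maximizes $v_j$ over $S$, because $w_{ij}\le3\varepsilon v_i$.

For fixed $t$, the feasible vectors $\rho$ form a convex set. So the maximizer $\rho$ also maximizes $\langle g,\cdot\rangle$ over that set. Hence $\rho=g_+/\lambda$, where $g_+$ is the positive part of $(g_j)_{j\in S}$ and
$$\lambda=\|g_+\|\ge\tfrac12\max_{i\in S}v_i.$$

It follows that $\rho_j\le v_j/\lambda\le2v_j/v_i$ whenever $i\in S$. This holds in every realization, so $K_{ij}\le2m_iv_j/v_i$. By (3) and (5), $w_{ij}\le2\varepsilon\Delta_iK_{ij}\le4\varepsilon v_j$ for all $i,j\in[n]$. Thus (7) applies to every $j\in S$, which proves (6).

Set $\lambda=0$ when $S=\emptyset$. From (4) and (6),
$$\lambda\le\langle v,\rho\rangle\le2\lambda,\qquad\mathbb E\lambda\le\sum_iv_im_i\le2n.\tag{8}$$

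**Step 4: The labels $t$.** The function $J_u$ is affine in $t$. The coefficient of $t_j$ is
$$\varepsilon\rho_j\Big(\beta w_{j0}-\varepsilon v_j\sum_i\rho_iB_{ij}\Big).$$
At a maximizer it is nonnegative if $t_j=2$ and nonpositive if $t_j=1$. Since $\rho_j>0$ on $S$ and $\beta^2=1/\alpha$, (5) gives
$$\sum_i\rho_iB_{ij}\le\frac2\alpha\quad(j\in R),\qquad\sum_i\rho_iB_{ij}\ge\frac1\alpha\quad(j\in S\setminus R).\tag{9}$$

Now suppose $u$ is also Bayes optimal for $D'$. Steps 2–4 give random variables $S',\rho',R',\lambda'$ that satisfy (6), (8) and (9), with the same $m$, $y$ and $B$. Fix $f$ and put $b=\mathbb E_Df(S)$. We bound the costs of $S'\setminus R'$ and $R'$ separately.

**Step 5: Items that are not isolated.** Let $\hat f(x)=\int_0^\infty f(\{j:x_j>\theta\})\,d\theta$ be the Lovász extension on $\mathbb R^n_{\ge0}$. It is monotone, convex and positively homogeneous, and $\hat f(\mathbf 1_A)=f(A)$ (Lovász 1983). Write $B_i=(B_{ij})_j$.

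By (9), $\mathbf 1_{S'\setminus R'}\le\alpha\sum_i\rho_i'B_i$. Therefore
$$\mathbb Ef(S'\setminus R')\le\alpha\sum_im_i\hat f(B_i).$$
By (3), (5) and (6), applied to $D$, we have the coordinatewise bound $m_iB_i\le2\,\mathbb E[v_i\rho_i\mathbf 1_S/\lambda]$, where empty scenarios contribute zero. Convexity and (8) now give
$$\mathbb Ef(S'\setminus R')\le2\alpha\,\mathbb E\Big[\frac{\langle v,\rho\rangle}\lambda f(S)\Big]\le4\alpha b.\tag{10}$$

**Step 6: Isolated items.** Take the weights $W$ of Lemma A.1 for $f$ and $D$. Fix a realization $(S,\rho,R)$ under $D$. Let $(\tilde S,\tilde\rho)$ be an independent copy, with expectation $\tilde{\mathbb E}$. Put
$$X=\sum_{i\in R}\Delta_i\rho_i\tilde\rho_i,\qquad\sigma_j=\frac{\Delta_j\rho_j\tilde\rho_j}X\quad(j\in R).$$
Set $\sigma_j=0$ outside $R$, and treat all ratios as zero when $X=0$. Then $\sigma$ is supported in $R\cap\tilde S$ and has sum at most one.

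For $j\in R$, (5) and (9) give
$$\tilde{\mathbb E}[\tilde\rho_jX]=\sum_{i\in R}\rho_i\Delta_iK_{ij}\le v_j\sum_i\rho_iB_{ij}\le2v_j/\alpha.$$
Also, $\tilde\rho_j>0$ implies $X>0$. So Cauchy–Schwarz gives $m_j^2\le\tilde{\mathbb E}[\tilde\rho_j/X]\;\tilde{\mathbb E}[\tilde\rho_jX]$. Using $\Delta_jm_j=v_j$, we obtain
$$\tilde{\mathbb E}\sigma_j\ge\frac{\alpha\Delta_j\rho_jm_j^2}{2v_j}=\frac\alpha2\,m_j\rho_j.$$
Lemma A.1(b), with $A=R$, yields $\frac\alpha2\sum_{j\in R}W_jm_j\rho_j\le f(R)\le f(S)$. Averaging over the realization gives
$$\sum_jW_jm_jy_j\le2b/\alpha.\tag{11}$$

We transfer this bound to $D'$. For $S'\ne\emptyset$, apply Lemma A.1(a) to $R'$ with $\tau=\lambda'/\alpha^2$. By (4) and (6), $1/\lambda'\le2\rho_j'/v_j\le2m_j\rho_j'$ for $j\in R'$. Hence
$$f(R')\le\frac{b\lambda'}{\alpha^2}+2\alpha^2\sum_{j\in R'}W_jm_j\rho_j'.$$
This inequality also holds when $S'=\emptyset$. Take expectations, and use (8), (11) and the fact that $y$ is the same for both distributions:
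$$\mathbb Ef(R')\le\frac{2nb}{\alpha^2}+4\alpha b=6\alpha b.$$
Adding (10) proves (2).

**Step 7: The decision.** Let $\mathcal D(u)$ be the set of distributions for which $u$ is Bayes optimal. Let $\psi(u)$ minimize $\sup_{D'\in\mathcal D(u)}\mathcal L_{D'}(z)$. If $D\in\mathcal D(u)$ has optimal decision $z^*$, then
$$\mathcal L_D(\psi(u))\le\sup_{D'\in\mathcal D(u)}\mathcal L_{D'}(\psi(u))\le\sup_{D'\in\mathcal D(u)}\mathcal L_{D'}(z^*)\le10n^{1/3}\mathcal L_D(z^*).\qquad∎$$

### Proof of Theorem 3.4

Let $\mu$ be uniform on a Boolean cube $Y$ with $N$ points. Norms and inner products of functions on $Y$ are taken with respect to $\mu$.

**Lemma A.2.** *Let $V$ be a $\kappa$-dimensional space of functions on $Y$, let $0<\eta<1/2$, and suppose $N-1\ge4\kappa^3/\eta^3$. Then there are a nonconstant character $\chi$ and a function $h:Y\to[-1,1]$ orthogonal to $V$ with $\langle h,\chi\rangle\ge1-2\eta$.*

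*Proof.* Take an Auerbach basis $e_1,\dots,e_\kappa$ of $V$ in the $L_1$ norm. Thus $\|e_i\|_1=1$, and the coefficients of any $g\in V$ have absolute value at most $\|g\|_1$.

The set $\Gamma=\{\sum_i|e_i|\le\kappa/\eta\}$ has measure at least $1-\eta$, and $\|e_i\mathbf 1_\Gamma\|_2^2\le\kappa/\eta$. By Parseval's identity and averaging, some nonconstant $\chi$ satisfies
$$\sum_i|\langle e_i\mathbf 1_\Gamma,\chi\rangle|\le\kappa\sqrt{\frac\kappa{\eta(N-1)}}\le\frac\eta2.$$
If $g\in V$ has $\|g\|_1\le2$, then $\|\chi-g\|_1\ge\langle\chi-g,\chi\mathbf 1_\Gamma\rangle\ge1-2\eta$. If $\|g\|_1>2$, then $\|\chi-g\|_1>1$. So $\chi$ has $L_1$ distance at least $1-2\eta$ from $V$, and duality gives $h$. ∎

For $L<H$, say that a class of costs *$(L,H)$-shatters* a family of sets if, for every subfamily, some cost in the class is at most $L$ on the subfamily and equals $H$ on the other members.

**Lemma A.3.** *Let $0<\eta<1/2$, and let $N$ be a power of two with $N-1\ge4(k+1)^3/\eta^3$. Suppose a class $(L,H)$-shatters $3N$ sets. Then it contains a steerable problem with fewer than $2N$ decisions on which every method with $k$ outputs has gap at least $H/(2L+2\eta H)$.*

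*Proof.* The decisions are the functions $z=\pm\chi$, where $\chi$ is a nonconstant character of $Y$. Choose distinct members $A_y$ for $y\in Y$, and $A_z'$ for each decision $z$, from the shattered family. Let $f_z$ be at most $L$ on $A_z'$ and on every $A_y$ with $z(y)=1$, and equal to $H$ on the other members. The prediction $A_z'$ makes $z$ the solver's unique output, so the problem is steerable.

Fix a method and $\delta\in(0,1)$. Let $D_0$ draw $A_y$ with $y\sim\mu$ with probability $1-\delta$, and draw $[n]$ otherwise. Let $u$ be Bayes optimal for $D_0$. By the sum rule for subdifferentials, there are $g(S)\in\partial_u\ell(u,S)$ with $\mathbb E_{D_0}g(S)=0$. The same $u$ is then Bayes optimal for every $D$ with $\mathbb E_Dg(S)=0$.

Apply Lemma A.2 to the span of the constants and the $k$ coordinates of $y\mapsto g(A_y)$. Define $D_\pm$ by replacing $\mu$ with $(1\pm h)\mu$ in $D_0$. These are probability distributions, and $u$ is Bayes optimal for both.

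Every decision costs $H$ on half of the sets $A_y$, and $D_0=(D_++D_-)/2$. Hence $\psi(u)$ costs at least $(1-\delta)H/2$ under one of $D_+$ and $D_-$.

Under $(1\pm h)\mu$, the decision $\pm\chi$ takes the value $-1$ with probability $(1-\langle h,\chi\rangle)/2\le\eta$. The optimum under each of $D_\pm$ is therefore at most $L+\eta H+\delta\max_zf_z([n])$. Letting $\delta\to0$ proves the bound. ∎

It remains to supply the shattered families. In each case, $N$ is the least power of two allowed by Lemma A.3.

**Submodular costs.** Balcan and Harvey (2018, Theorem 1) prove the following. For $8\le M=2^{o(n^{1/3})}$, there are $M$ subsets of $[n]$, each of size $n^{1/3}$, such that for every subfamily some matroid has rank $8\log M$ on the subfamily and rank $n^{1/3}$ on the other members. Rounding these parameters affects only constants. Take $\eta=1/n$ and $M=3N=k^{O(1)}$. Lemma A.3 gives gap $\Omega(n^{1/3}/\log k)$.

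**XOS costs.** Choose a prime $q\in[\sqrt n/2,\sqrt n]$ and identify $q^2$ items with $\mathbb F_q^2$. For $r<q$, the graphs of the polynomials of degree at most $r$ are $q^{r+1}$ sets of size $q$ with pairwise intersections at most $r$. For a subfamily $\mathcal B$, the function $S\mapsto\max_{A\notin\mathcal B}|S\cap A|$ is XOS. These functions $(r,q)$-shatter the family. With $\eta=1/n$, some $r=O(\log k/\log n)$ provides $3N$ sets, and $r<q$ for large $n$. The gap is $\Omega(\sqrt n\log n/\log k)$.

**Supermodular costs.** Take all sets of size $\lfloor n/2\rfloor$. The monotone supermodular functions $S\mapsto\sum_{A\notin\mathcal B}\mathbf 1[A\subseteq S]$ $(0,1)$-shatter this family. With $\eta=2^{-n/8}$ we have $N=O(2^{3n/4})$, so there are at least $3N$ sets for large $n$. The gap is at least $1/(2\eta)=2^{n/8-1}$. ∎

### Proof of Corollary 3.5

The upper bounds of Theorems 3.1–3.3 hold against the stochastic optimum, and therefore against end-to-end learning. The lower bounds of Theorems 3.1 and 3.4 hold on steerable problems, where the two benchmarks coincide. Submodular problems are XOS, and fixed targets are a special case of convex losses. Substituting $k=\lfloor n^C\rfloor$ gives the table. ∎
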